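# Almost everywhere bias reduction in kernel density estimation via analytic kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare spherically symmetric, rapidly decreasing kernels on $\mathbb R^d$ by the exponent of their pointwise bias, with no smoothness assumption on the density. Call a kernel of order $r$ almost everywhere optimal if, for every density, no regular kernel has a larger exponent, counted up to $r$, on a set of positive measure. The regular kernels include the piecewise polynomial and Gaussian-based kernels, and the finite difference kernels of Mynbaev and Martins-Filho built from them. We prove that a kernel is almost everywhere optimal if and only if its Mellin transform decays exponentially. Gaussian-based kernels have this property and no compactly supported kernel has it. For $d\ge2$ there is a continuous density for which the Gaussian estimator has mean squared error $O(n^{-4/(4+d)})$ at almost every point, while the spherical Epanechnikov estimator converges at best logarithmically on all but a vanishing fraction of a given ball, for every bandwidth sequence tending to zero.

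**Keywords:** bias reduction; kernel density estimation; choice of kernel; Lipschitz conditions; Mellin transform

**AMS Classification codes:** 62G07, 62G20, 42B25

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^d$. By a kernel we mean a bounded, measurable, spherically symmetric function $K$ that decreases faster than any power of $|t|$ and satisfies $\int K=1$. Put $K_h(t)=h^{-d}K(t/h)$. The Rosenblatt–Parzen estimator $\hat f_K(x)=n^{-1}\sum_iK_h(X_i-x)$ has bias $B_K(x,h)=K_h*f(x)-f(x)$, which we measure by the exponent
$$\beta_K(x)=\sup\{\beta:\ B_K(x,h)=O(h^\beta)\text{ as }h\to0\}.\tag{1}$$
For even $r\ge2$, we say that $K$ has order $r$ if its moments of degrees $1,\dots,r-1$ vanish. If $f$ has $r$ bounded derivatives near $x$, all such kernels have $\beta_K(x)\ge r$. The choice among them is then a matter of constants, as in Epanechnikov (1969).

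Mynbaev and Martins-Filho (2010) proposed kernels that need less than differentiability. From a seed kernel $K$ they form
$$M_k=2\sum_{s=1}^k\lambda_{k,s}K_s,\qquad \lambda_{k,s}=\frac{(-1)^{s+1}(k!)^2}{(k+s)!\,(k-s)!}.\tag{2}$$
They take $d=1$, but the construction works for any $d$. The kernel $M_k$ has order $2k$, and its bias is a constant multiple of $\int K(t)\Delta^{2k}_{ht}f(x)\,dt$, where $\Delta_t^{2k}$ is the centred difference with step $t$. Hence the Lipschitz condition $\Delta_t^{2k}f(x)=O(|t|^{2k})$ gives $\beta_{M_k}(x)\ge2k$.

At a single point the gain is real. Let $d=1$ and $f(x)=c+x^2\cos(2\pi\log_2|x|)$ near the origin. Then $\Delta_t^4f(0)=0$ for small $t$, so $\beta_{M_2}(0)=\infty$. The usual fourth-order kernel $\frac12(3-t^2)\varphi(t)$, with $\varphi$ the standard normal density, has exponent $2$ there.

This raises two questions. Can the design of a kernel reduce the order of the bias on a set of positive measure? Is there a kernel on which such designs cannot improve? We call a kernel $L$ of order $r$ *almost everywhere optimal* if
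$$\beta_L(x)\ge\min\{r,\beta_K(x)\}\quad\text{for almost every }x,\tag{3}$$
for every density $f$ and every regular kernel $K$. Regularity is defined in Section 2.1. We prove the following.

(a) $L$ is almost everywhere optimal if and only if its Mellin transform decays exponentially (Theorems 3, 4 and 7). This holds for $M_k$ with a Gaussian seed and for the kernels of Wand and Schucany (1990). It fails for every compactly supported kernel.

(b) Up to $r$, all Gaussian-based kernels of order $r$ have the same exponent almost everywhere. In this sense the advantage of $M_k$ in the example above is confined to null sets, for every density.

(c) For $d\ge2$, a compactly supported piecewise polynomial kernel can be reduced to a logarithmic rate at most points of a ball, for every bandwidth sequence tending to zero, by a density on which a Gaussian-based kernel attains the full rate almost everywhere (Theorem 8).

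Earlier comparisons of kernels for general densities concern integrated errors. See Devroye (1992) on superkernels and Kerkyacharian and Picard (1993) on Besov spaces. The norms of the associated maximal functions do not depend on the choice of a smooth kernel (Fefferman and Stein 1972; Bui, Paluszyński, and Taibleson 1996). Such results require an integrable bound on the bias, which is not assumed in (3).

The closest pointwise results concern finite differences. Marcinkiewicz and Zygmund (1936) and Ash (1967) proved that a bound on a difference quotient implies a Taylor expansion at almost every point where it holds. Fejzić (2025) and Fejzić and Freiling (2026) study comparisons at a single point. A bound on the bias need not give a Taylor expansion, as our examples show, and we work instead with a Poisson integral. That idea goes back to the harmonic derivatives in Stein (1970, Chapter VIII); see also Meyer (1998). The proof of Theorem 2 uses the classical method of propagation of smallness (e.g. Vessella 1999).

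Section 2 introduces the classes of kernels and an exponent that depends only on $f$. Section 3 proves (3) and its consequence for mean squared errors. Section 4 constructs the densities that separate kernels, and Section 5 summarises.

## 2. Kernels, Mellin transforms and a kernel-free exponent

### 2.1. *Analytic and regular kernels*

Write $K(t)=K^\circ(|t|)$ and call $K^\circ$ the profile. The Mellin transform of $K$ is
$$m_K(z)=\int|t|^zK(t)\,dt,\qquad \operatorname{Re}z>-d.$$
It is holomorphic, and bounded on closed vertical strips. Order $r$ means that $m_K(2)=\dots=m_K(r-2)=0$. We write $\tau=\operatorname{Im}z$, and $c,C$ denote positive constants that may change from line to line.

We call $K$ *analytic* if
$$|m_K(-d/2+i\tau)|\le Ce^{-c|\tau|},\qquad\tau\in\mathbb R.\tag{4}$$
If $K^\circ$ is $C^\infty$ on some interval $[0,\delta]$, Taylor's formula continues $m_K$ meromorphically to the plane. We call such a kernel *regular* if for every $b>0$ there are an even integer $j>b$ and a constant $C$ with
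$$|m_K(z-j)|\ge e^{-C|\tau|}\quad\text{for }|\operatorname{Re}z|\le b,\ |\tau|\ge C.\tag{5}$$
A Gaussian-based kernel is a finite sum of terms $p(|t|^2)e^{-c|t|^2}$, with $p$ a polynomial.

**Theorem 1.** (a) *If $K^\circ$ extends to a bounded, rapidly decreasing holomorphic function in a sector $|\arg s|<\theta$, then $K$ is analytic. No analytic kernel has compact support.*

(b) *Gaussian-based kernels are analytic and regular. A compactly supported kernel is regular if its profile has finitely many pieces, each $C^\infty$ up to its endpoints, and some derivative of order $\ge0$ jumps at a positive point.*

(c) *If the seed is analytic or regular, then so is $M_k$.*

*Proof.* (a) Rotate the ray of integration in $\int_0^\infty K^\circ(s)s^{z+d-1}ds$ to obtain (4). Conversely, (4) and Mellin inversion show that $K^\circ$ agrees almost everywhere with a real analytic function on $(0,\infty)$.

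(b) Analyticity follows from (a). In both cases we have, uniformly on vertical strips as $|\tau|\to\infty$,
$$m_K(z)=\Gamma_*(z)\,z^{q}\Big(\sum_ic_ib_i^{\,z}+O(|\tau|^{-1})\Big),$$
where $q$ is an integer, the $b_i>0$ are distinct and the $c_i$ are nonzero. In the Gaussian case this follows by direct integration, with $\Gamma_*(z)=\Gamma((z+d)/2)$. In the other case it follows by integration by parts, with $\Gamma_*=1$; the $b_i$ are then the points where the jumps of lowest order occur. On a strip far to the left, the term with the smallest $b_i$ dominates the sum. Stirling's formula now gives (5).

(c) We have $m_{M_k}(z)=2m_K(z)\sum_s\lambda_{k,s}s^z$. The sum is bounded on vertical lines and tends uniformly to $\lambda_{k,1}\ne0$ as $\operatorname{Re}z\to-\infty$. ■

### 2.2. *An exponent defined by the Poisson integral*

Fix an even $r\ge2$. Let $P(t)=c_d(1+|t|^2)^{-(d+1)/2}$ be the Cauchy density. The function $u(x,y)=P_y*f(x)$ is harmonic for $y>0$. Put
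$$v(x,y)=y^r\partial_y^ru(x,y)=\Psi_y*f(x),\qquad \rho(x)=\sup\{b\le r:\ v(x,y)=O(y^b)\text{ as }y\to0\}.$$
Here $\Psi$ is spherically symmetric, is $O(|t|^{-d-1})$, and has Fourier transform $|\xi|^re^{-|\xi|}$. Writing $\partial^l$ for any partial derivative of order $l$ in $x$, we therefore have
$$|\partial^lv(x,y)|\le C^{l+1}\,l!\,y^{-d-l}.\tag{6}$$
Differentiating $\int|t|^zP_y(t)\,dt=y^zm_P(z)$ in $y$ gives
$$m_\Psi(z)=z(z-1)\cdots(z-r+1)\,\frac{\Gamma((d+z)/2)\,\Gamma((1-z)/2)}{\sqrt\pi\,\Gamma(d/2)}.$$
On the strip $-d/2\le\operatorname{Re}z\le r$ this function is holomorphic and bounded. Its only zeros there are simple and lie at $0,2,\dots,r-2$. Moreover, $1/|m_\Psi|\le Ce^{\pi|\tau|/2}$ for $|\tau|\ge1$.

From now on $x$ is a Lebesgue point of $f$, so that $\rho(x)\ge0$ and $\beta_K(x)\ge0$. For bounded, spherically symmetric $\Theta=O(|t|^{-d-1})$ and $-d<\operatorname{Re}z<0$, Fubini's theorem gives
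$$\int_0^\infty\Theta_h*f(x)\,h^{-z-1}dh=m_\Theta(z)I(z),\qquad I(z)=\frac1{|S^{d-1}|}\int f(x+t)|t|^{-d-z}dt.\tag{7}$$
We always have $\Theta_h*f=O(h^{-d})$. Hence a bound $\Theta_h*f(x)=O(h^b)$ as $h\to0$ continues the left side of (7) holomorphically to $-d<\operatorname{Re}z<b$, and the continuation is bounded on closed substrips. In particular, $V=m_\Psi I$ is holomorphic for $-d<\operatorname{Re}z<\rho(x)$.

We use two classical facts. The first is the inequality of Brudnyi and Ganzburg (1973). If $E$ is a measurable subset of a ball $U$ with $|U\setminus E|\le\eta|U|$, $\eta<1$, and $p$ is a real polynomial of degree at most $N$, then
$$\sup_U|p|\le T_N\Big(\frac{1+\eta^{1/d}}{1-\eta^{1/d}}\Big)\sup_E|p|,\tag{8}$$
where $T_N$ is the Chebyshev polynomial.

The second concerns a function $g$ holomorphic on a strip $s_0\le\operatorname{Re}z\le s_1$. Suppose that $|g|\le Ce^{c_1|\tau|}$ on the strip and $|g|\le Ce^{-c_0|\tau|}$ on its left edge. Then
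$$|g(s+i\tau)|\le C'e^{\chi(s)|\tau|},\qquad \chi\text{ affine},\quad \chi(s_0)=-c_0,\quad\chi(s_1)=c_1.\tag{9}$$
This is the Phragmén–Lindelöf principle applied on each half-strip to $ge^{\pm iQ}$, where $Q$ is a real quadratic with $Q'=\chi$.

**Theorem 2.** (a) *Let $\Theta$ be real, with bounded continuous derivatives up to order $M$. At almost every $x$, if $\Theta_h*f(x)=O(h^b)$ for a rational $b>-d$, then*
$$h^l\,\partial^l(\Theta_h*f)(x)=O\big(h^{\,b-l(b+d)/M}\big),\qquad l<M.$$

(b) *At almost every $x$, for all $\varepsilon>0$ and $-d/2\le b<\rho(x)$,*
$$|V(z)|\le Ce^{-(\pi/2-\varepsilon)|\tau|},\qquad -d/2\le\operatorname{Re}z\le b.$$

*Proof.* Consider the closed sets
$$E=\{x':\ |\Theta_h*f(x')|\le Ch^b\text{ for }0<h\le1\},$$
with $b$ rational and $C$ an integer. Almost every $x$ is a density point of each of these sets that contains it. Fix such an $x$.

(a) Put $\kappa=(b+d)/M$ and let $U$ be the ball of radius $h^{1+\kappa}$ about $x$. On $U$, the function $\Theta_h*f$ differs from its Taylor polynomial of degree $M-1$ by $O(h^{(1+\kappa)M-d-M})=O(h^b)$. So this polynomial is $O(h^b)$ on $E\cap U$, and by (8) on all of $U$. Its derivatives of order $l$ at $x$ are therefore $O(h^{b-l(1+\kappa)})$.

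(b) Take $\Theta=\Psi$ and $b<b'<b''<\rho(x)$ with $b''$ rational, and let $E\ni x$ correspond to $b''$. By (6) there is $c>0$ such that, on any ball of radius $cy$, the function $v(\cdot,y)$ is within $C2^{-N}y^{-d}$ of a polynomial of degree $N$. Choose $N=\lceil(b''+d)\log_2(1/y)\rceil$, so that this error is $O(y^{b''})$.

Fix $A>0$. As $y\to0$, the set $E$ fills a fraction $1-o(1)$ of every ball of radius $cy$ centred within $Ay$ of $x$. The factor in (8) is then $e^{o(N)}=y^{-o(1)}$. It follows that
$$|v(x',y)|\le C_A\min\{y^{b'},y^{-d}\}\quad\text{whenever }|x'-x|\le Ay.\tag{10}$$

Now let $\kappa<1$, and consider the ball in $\mathbb R^{d+1}$ with centre $(x,y_0)$ and radius $R=\kappa y_0$. It lies in one of the cones in (10), which bounds the harmonic function $\partial_y^ru$ on it. At the point $(x,y_0+s)$, the Poisson kernel of this ball is proportional to
$$(R^2-s^2)\,[(R-se^{i\theta})(R-se^{-i\theta})]^{-(d+1)/2},$$
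where $\theta$ is the polar angle of the boundary point. So the bound persists, up to a constant, for complex $s$ with $|s|\le\kappa R$.

For $\kappa$ close to one, these discs cover the sector $|\arg y|\le\pi/2-\varepsilon$. Hence $v(x,\cdot)$, which is holomorphic for $\operatorname{Re}y>0$, satisfies $|v(x,y)|\le C\min\{|y|^{b'},|y|^{-d}\}$ in that sector. Rotating the ray in $V(z)=\int_0^\infty v(x,y)y^{-z-1}dy$ to the edge of the sector proves the claim. ■

## 3. Asymptotic properties

We show that analytic kernels attain the exponent $\rho$ and that regular kernels cannot exceed it.

**Theorem 3.** *Let $L$ be an analytic kernel of order $r$. For every density, $\beta_L\ge\rho$ almost everywhere.*

*Proof.* Let $x$ be as in Theorem 2(b). We may assume $\rho(x)>0$. Take $0<b<\rho(x)$. By (4) and (9), with $s_1=r+1$ and $c_1=0$, the function $m_L$ decays exponentially, uniformly on $-d/2\le\operatorname{Re}z\le b$.

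On this strip $m_LI=m_LV/m_\Psi$. The zeros of $m_\Psi$ at $2,\dots,r-2$ are cancelled by those of $m_L$, so the only possible pole is a simple one at $0$. Theorem 2(b), with $\varepsilon$ small, shows that the quotient decays exponentially.

The function $h\mapsto L_h*f(x)$ is continuous. We may therefore invert (7) on the line $\operatorname{Re}z=-d/2$ and move the line to $\operatorname{Re}z=b$. This shows that $L_h*f(x)$ equals a constant plus $O(h^b)$. The constant is $f(x)$, since $x$ is a Lebesgue point. ■

For the converse, the difficulty is that $m_K$ may have infinitely many zeros, and the bias at $x$ does not exclude poles of $I$ at those zeros. The example in Section 1 is of this kind. We use the bias at neighbouring points to move the zeros out of the way.

**Theorem 4.** *Let $K$ be a regular kernel. For every density, $\min\{r,\beta_K\}\le\rho$ almost everywhere. Consequently, every analytic kernel of order $r$ is almost everywhere optimal.*

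*Proof.* *Step 1: smoothing the kernel.* Fix $j$ as in (5) for $b=r+d$. For each integer $M>j$ there is a function $w\in C^{M+1}(0,\infty)$, supported in $[1,2^{2M+5}]$, with
$$\tilde w(z):=\int s^zw(s)\,ds=z\prod_{i=0}^M(z+d+i)\cdot\Big(\frac{2^z-1}z\Big)^{2M+5}.$$
Indeed, the last factor is the transform of a multiplicative convolution power of $ds/s$ on $[1,2]$, whose density is $C^{2M+3}$. The polynomial factor corresponds to a differential operator of order $M+2$.

Put $\Theta=\int K_s\,w(s)\,ds$. Away from the origin, the substitution $s=|t|/s'$ moves derivatives onto $w$, so $\Theta$ has $M$ continuous, rapidly decreasing derivatives there. Near the origin its profile is smooth, and its $i$th derivative at $0$ equals $(K^\circ)^{(i)}(0)\,\tilde w(-d-i)=0$ for $i\le M$. Thus $\Theta\in C^M(\mathbb R^d)$.

Let $\Xi=(\nabla^2)^{j/2}\Theta$, where $\nabla^2$ is the Laplacian. Since $\nabla^2|t|^z=z(z+d-2)|t|^{z-2}$, integration by parts and analytic continuation give
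$$m_\Xi(z)=Q_j(z)\,\tilde w(z-j)\,m_K(z-j)$$
for a nonzero polynomial $Q_j$. On the strip $-d/2\le\operatorname{Re}z\le r$ we have $|2^{z-j}-1|\ge1/2$. So (5) gives
$$|m_\Xi(z)|\ge e^{-C|\tau|}\quad\text{for large }|\tau|.\tag{11}$$
In particular, $m_\Xi$ has finitely many zeros in this strip. Let $\Pi$ be the monic polynomial with these zeros, counted with multiplicity. Its coefficients are real.

With $D=y\partial_y$, write $\Pi(D)v=\Psi^*_y*f$. The function $\Psi^*$ has bounded derivatives of all orders. As $M$ varies we obtain countably many functions $\Theta$ and $\Psi^*$. Let $x$ lie outside all the corresponding null sets of Theorem 2, and suppose that $\rho(x)<\min\{r,\beta_K(x)\}$. We derive a contradiction.

*Step 2: continuation of $\Pi V$ beyond $\rho(x)$.* Choose rationals with $\rho(x)<b_2<b_1<\min\{r,\beta_K(x)\}$, and choose $M>j$ with $j(r+d)/M<b_1-b_2$. Since $\int w=0$,
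$$\Theta_h*f(x)=\int w(s)B_K(x,sh)\,ds=O(h^{b_1}).$$
By Theorem 2(a), $\Xi_h*f(x)=O(h^{b})$ for some $b>b_2$. By (7), $m_\Xi I$ extends to a bounded holomorphic function on $-d/2\le\operatorname{Re}z\le b_2$. It follows from (11) that
$$\Pi V=\frac{\Pi}{m_\Xi}\cdot m_\Psi\cdot(m_\Xi I)$$
extends holomorphically to that strip, with a bound $Ce^{c_1|\tau|}$.

By Theorem 2(b), $\Pi V=O(e^{-|\tau|})$ on $-d/2\le\operatorname{Re}z\le s_0$ for each $s_0<\rho(x)$. By (9), exponential decay persists as long as
$$\operatorname{Re}z<s_0+\frac{b_2-s_0}{1+c_1}.$$
The constant $c_1$ does not depend on $s_0$. For $s_0$ close to $\rho(x)$, this range therefore includes a rational $b_3>\rho(x)$. Moving the line of integration in the inversion formula gives
$$\Pi(D)v(x,y)=\frac1{2\pi i}\int_{\operatorname{Re}z=b_3}\Pi(z)V(z)y^z\,dz=O(y^{b_3}).\tag{12}$$

*Step 3: removal of $\Pi$.* Fix $b_4\in(\rho(x),b_3)$ and an even $l\ge r+d$. Theorem 2(a) applies to $\Psi^*$ with an arbitrarily large number of derivatives, so (12) gives
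$$y^l(\nabla^2)^{l/2}\Pi(D)v(x,y)=O(y^{b_4}).$$
We have $\nabla^2u=-\partial_y^2u$ and $y^i\partial_y^i=D(D-1)\cdots(D-i+1)$. Up to sign, the left side therefore equals
$$\Pi(D-l)\,(D-r)(D-r-1)\cdots(D-r-l+1)\,v(x,y).$$
Every root of this polynomial in $D$ has real part at least $r>b_4$.

If $(D-\zeta)g=G=O(y^{b_4})$ with $\operatorname{Re}\zeta>b_4$, then
$$g(y)=y^\zeta\Big(g(1)-\int_y^1s^{-\zeta-1}G(s)\,ds\Big)=O(y^{b_4}).$$
Removing the factors one at a time gives $v(x,y)=O(y^{b_4})$. This contradicts $\rho(x)<b_4<r$. The last assertion of the theorem now follows from Theorem 3. ■

We note that $\min\{r,\beta_L\}=\rho$ almost everywhere for every kernel of order $r$ that is both analytic and regular. This proves statement (b) of Section 1. Some cases of (3) are elementary. For instance, the Gaussian kernel is a scale mixture of Epanechnikov kernels, so that comparison holds at every point. The example in Section 1 shows that in general the null set cannot be removed.

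The next theorem restates (3) in terms of the mean squared error (MSE).

**Theorem 5.** *Let $f$ be bounded and let $L$ be analytic of order $r$. Let $K$ be regular with $\|K_h-K\|_1=O(|h-1|)$ as $h\to1$, as holds for the kernels in Theorem 1(b). Then the following is true at almost every $x$ with $f(x)>0$. Suppose that*
$$\mathrm{MSE}(\hat f_K(x))=O(n^{-2\beta/(2\beta+d)})$$
*for some $0<\beta\le r$ and some bandwidths $h_n=cn^{-a}$, $a>0$. Then, with bandwidths $n^{-1/(2\beta+d)}$,*
$$\mathrm{MSE}(\hat f_L(x))=O(n^{-2\beta/(2\beta+d)+\varepsilon})\quad\text{for every }\varepsilon>0.$$

*Proof.* At a Lebesgue point, the variance of $\hat f_K(x)$ is asymptotic to $f(x)\int K^2/(nh_n^d)$. The hypothesis therefore forces $a\le1/(2\beta+d)$, and so $B_K(x,h_n)=O(h_n^\beta)$. For $h_{n+1}\le h\le h_n$,
$$|B_K(x,h)-B_K(x,h_n)|\le\|f\|_\infty\|K_h-K_{h_n}\|_1=O(1/n)=O(h^\beta).$$
Thus $\beta_K(x)\ge\beta$, and (3) gives $\beta_L(x)\ge\beta$. Adding the variance of $\hat f_L(x)$ to its squared bias completes the proof. ■

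## 4. Examples that separate kernels

### 4.1. *A family of densities*

We add to a smooth density many narrow, rapidly oscillating bumps. A Gaussian-based kernel notices a bump only when $x$ is very close to it. A kernel that is not analytic also notices it from a distance.

Fix a ball $U$ and $0\le\alpha<r$. Let $G$ be the kernel $M_{r/2}$ with the standard normal density $\varphi$ as seed. For $r=2$ we have $G=\varphi$. Choose positive sequences $\ell_j\le1/2$, $\tau_j\ge j$ and $\varepsilon_j\le1$ with
$$\sum_j\varepsilon_j^d<\infty,\qquad \frac{\varepsilon_j^2\tau_j}{\log(\tau_j/\ell_j)}\to\infty.\tag{13}$$
We drop the index $j$ when it is clear, and put $\sigma=\ell/\sqrt\tau$. The *packets* of level $j$ are the real and imaginary parts of the functions
$$\phi_{a,\omega}(t)=\exp\Big(-\frac{|t-a|^2}{2\sigma^2}+i\omega\cdot(t-a)\Big).$$
Here $a\in\ell\mathbb Z^d$ lies within distance $1$ of $U$, and $\omega\in\ell^{-1}\mathbb Z^d$ satisfies $\tau/(4d)\le\ell|\omega|\le2\tau$. There are $O((\tau/\ell)^d)$ packets of level $j$.

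Let $g_j$ be any linear combination of them with coefficients in $[-1,1]$. For a sufficiently small constant $\eta_0>0$, put
$$\tilde f=\varphi+\eta_0\sum_jA_jg_j,\qquad A_j=\ell_j^\alpha\,\tau_j^{-d-\alpha-2},\qquad f=\tilde f\Big/\int\tilde f.\tag{14}$$
Below, $C^\alpha$ is the usual Hölder class, and $C^0$ consists of the bounded continuous functions.

**Theorem 6.** *For every choice of coefficients, $f$ is a positive density in $C^\alpha$, and $B_G(x,h)=O(h^r)$ at almost every $x$. At these points, $\hat f_G(x)$ with bandwidth $n^{-1/(2r+d)}$ has MSE $O(n^{-2r/(2r+d)})$.*

*Proof.* Summing over the lattice gives $|g_j|\le C\tau^d\varphi$ and $\|\partial^lg_j\|_\infty\le C_l\tau^d(\tau/\ell)^l$. By interpolation, $A_j\|g_j\|_{C^\alpha}\le Cj^{-2}$. Hence $f\in C^\alpha$, and $\varphi/2\le\tilde f\le3\varphi/2$ for small $\eta_0$.

Let $k=r/2$ and $H_j(\theta)=\varphi_{\sqrt\theta}*g_j(x)$. By (2),
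$$G_h*g_j(x)-g_j(x)=2\sum_{s=1}^k\lambda_{k,s}H_j(s^2h^2)-H_j(0).$$
The right side vanishes when $H_j$ is a polynomial of degree less than $k$. By Taylor's formula and the heat equation, it is at most $Ch^r\sup_\theta|(\nabla^2)^k\varphi_{\sqrt\theta}*g_j(x)|$ in absolute value.

A Gaussian integral gives
$$\varphi_{\sqrt\theta}*\phi_{a,\omega}(x)=\Big(\frac{\sigma^2}{\sigma^2+\theta}\Big)^{d/2}\exp\Big(\frac{-|x-a|^2-\theta\sigma^2|\omega|^2+2i\sigma^2\omega\cdot(x-a)}{2(\sigma^2+\theta)}\Big).$$
Its modulus is at most $\exp(-\frac12\min\{|x-a|^2/\sigma^2,\ \sigma^2|\omega|^2\})$.

By (13) and the Borel–Cantelli lemma, almost every $x$ is at distance at least $\varepsilon_j\ell_j$ from $\ell_j\mathbb Z^d$ for all large $j$. For such $j$ the modulus is at most $e^{-c\varepsilon_j^2\tau_j}$, for every $\theta$. Taking $r$ derivatives in $x$ and summing over the packets costs a factor $C_x(\tau_j/\ell_j)^C$. By (13), the resulting bounds are summable in $j$. The finitely many remaining terms of (14) are smooth with bounded derivatives, so $B_G(x,h)=O(h^r)$. Finally, the variance is $O(1/(nh^d))$. ■

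Now take the coefficients to be independent and uniform on $[-1,1]$. For a kernel $L$, put $\tilde B(x,h)=L_h*\tilde f(x)-\tilde f(x)$. This differs from $B_L(x,h)$ by a factor between $1/2$ and $3/2$.

Suppose that $|L_h*\phi(x)-\phi(x)|\ge\gamma$ for some $\phi=\phi_{a,\omega}$ of level $j$. Then the real or the imaginary part of $\phi$ satisfies the same inequality with $\gamma/2$. Conditionally on the coefficients of all other packets, we obtain
$$\Pr\{|\tilde B(x,h)|\le p\gamma A_j\}\le Cp,\qquad p>0.\tag{15}$$

### 4.2. *Necessity of analyticity*

**Theorem 7.** *If the kernel $L$ is not analytic, there is a density of the form (14) with $\beta_L(x)\le\alpha$ for almost every $x\in U$. Consequently, a kernel of order $r$ is almost everywhere optimal if and only if it is analytic.*

*Proof.* Since (4) fails and $L$ is real, there are $\tau_j\ge256^j$ with
$$|m_L(-d/2+i\tau_j)|\ge\exp(-16^{-j}\tau_j).$$
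Put $\ell_j=\exp(-8^{-j}\tau_j)$ and $\varepsilon_j=2^{-j}$. Then (13) holds. With $z=-d/2+i\tau$, we also have $\tau=\ell^{-o(1)}$ and $|m_L(z)|\ge\ell^{o(1)}$ as $j\to\infty$.

Fix $x\in U$ and let $j$ be large. Choose a lattice point $a$ such that $X=a-x$ satisfies $\ell\le|X|\le3\sqrt d\,\ell$. Let $\omega$ be a point of $\ell^{-1}\mathbb Z^d$ nearest to $\tau X/|X|^2$. It is an admissible frequency, and we put $\phi=\phi_{a,\omega}$.

For $|\zeta|\le\tau^{1/8}$, Taylor's formula gives
$$\sigma\omega\cdot\zeta-\tau\log\frac{|X+\sigma\zeta|}{|X|}=-\tfrac12\zeta^{\top}H\zeta+o(1).$$
Here $H$ is $\ell^2$ times the Hessian of $\log|\cdot|$ at $X$, a bounded real symmetric matrix. Substitute $t=X+\sigma\zeta$ in the next integral. The region $|\zeta|>\tau^{1/8}$ is negligible, because $|t|^{-d/2}$ is locally integrable and the Gaussian factor is smaller there than any power of $\tau$. Thus
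$$\Big|\int\phi(x+t)|t|^{-d-z}dt\Big|=\frac{\sigma^d}{|X|^{d/2}}\Big(\frac{(2\pi)^{d/2}}{|\det(\mathrm{Id}+iH)|^{1/2}}+o(1)\Big)\ge c\Big(\frac\ell\tau\Big)^{d/2}.$$
By (7), applied to $\phi$ in place of $f$,
$$\int_0^\infty|L_h*\phi(x)|\,h^{d/2-1}dh\ge\ell^{\,d/2+o(1)}.\tag{16}$$

Fix $0<\eta<1$. Since $|L_h*\phi|\le C\min\{1,(\ell/h)^d\}$, the bandwidths outside $[\ell^{1+\eta},\ell^{1-\eta}]$ contribute only $O(\ell^{(1+\eta)d/2})$ to (16). So some nonrandom $h_j$ in this interval satisfies $|L_{h_j}*\phi(x)|\ge2\ell^{\eta d}$. Also $|\phi(x)|\le e^{-\tau/2}\le\ell^{\eta d}$.

Apply (15) with $p=j^{-2}$, and then the Borel–Cantelli lemma. Almost surely,
$$|\tilde B(x,h_j)|\ge\ell_j^{\,\alpha+\eta d+o(1)}\quad\text{for all large }j.$$
Since $h_j\le\ell_j^{1-\eta}$, this gives $\beta_L(x)\le(\alpha+\eta d)/(1-\eta)$. Let $\eta\to0$ along a sequence. By Fubini's theorem, almost every choice of coefficients gives $\beta_L\le\alpha$ almost everywhere in $U$.

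The kernel $G$ is regular, and $\beta_G\ge r>\alpha$ almost everywhere by Theorem 6. Hence (3) fails. The converse is Theorem 4. ■

### 4.3. *Failure at every small bandwidth*

The bad bandwidths in Theorem 7 depend on $x$ and may be sparse. For the usual compactly supported kernels in two or more dimensions, every small bandwidth can be bad.

**Theorem 8.** *Let $d\ge2$ and let $L$ have a compactly supported, piecewise polynomial profile. There are a density of the form (14) and a constant $C$ such that, for every sufficiently small $h$,*
$$|B_L(x,h)|\ge h^\alpha(\log1/h)^{-C}\tag{17}$$
*for all $x\in U$ outside a set of measure at most $C(\log1/h)^{-2}$. Consequently, for every nonrandom bandwidth sequence $h_n\to0$ that does not depend on $x$,*
$$\mathrm{MSE}(\hat f_L(x))\ge n^{-2\alpha/(2\alpha+d)}(\log n)^{-2C}$$
*outside a subset of $U$ whose measure tends to zero.*

*Proof.* After rescaling, $L(t)=c_L(1-|t|)_+^q\,(1+O(1-|t|))$ near the unit sphere, for some $c_L\ne0$ and some integer $q\ge0$. For $q=0$ the power is read as an indicator. Take $\ell_j=2^{-j}$, $\tau_j=j^4$ and $\varepsilon_j=1/j$. Then (13) holds, because $d\ge2$. For each small $h$, choose a large $j$ such that
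$$R=h/\ell_j\in[\,j^{4q+10},\,2j^{4q+10}\,].\tag{18}$$
Thus $j$ is of order $\log(1/h)$.

We first find, for each $x\in U$, a packet at the edge of the kernel window. Choose the first coordinate of a lattice point $a$ so that $h-2\ell\le a_1-x_1<h-\ell$, and its other coordinates nearest to those of $x$. Then increase $a_2$ in steps of $\ell$ until $|a-x|\ge h$ for the first time. At that moment $|a_2-x_2|=O(\ell\sqrt R)$. Hence $X=a-x$ satisfies
$$|X|=h+O(\ell R^{-1/2}),\qquad X/|X|=e_1+O(R^{-1/2}).$$
For $|\zeta|\le j$ it follows that
$$|X+\sigma\zeta|-h=\sigma\big(\zeta_1+O(j^2R^{-1/2})\big)=\sigma\big(\zeta_1+O(j^{-2q-3})\big).$$

Take $\omega=\tau e_1/\ell$ and $\phi=\phi_{a,\omega}$. The region $|\zeta|>j$ contributes less than any power of $1/j$, so
$$L_h*\phi(x)=c_L\Big(\frac\sigma h\Big)^{d+q}\Big(\int(-\zeta_1)_+^q\,e^{-|\zeta|^2/2+ij^2\zeta_1}d\zeta+O(j^{-2q-3})\Big).$$
Integration by parts shows that the modulus of the integral is asymptotic to $(2\pi)^{(d-1)/2}q!\,j^{-2q-2}$. The value $\phi(x)$ is negligible. Therefore $|L_h*\phi(x)-\phi(x)|\ge j^{-C}$. By (15) there is a constant $C_1$ such that, with $\gamma_j=\ell_j^\alpha j^{-C_1}$,
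$$\Pr\{|\tilde B(x,h)|\le2\gamma_j\}\le Cj^{-2}.\tag{19}$$
This bound is uniform in $x\in U$ and holds conditionally on all levels other than $j$.

Next we make the bound simultaneous in $h$. Let $\psi(s)=\min\{1,(2-|s|)_+\}$ and
$$Z_h=\int_U\psi\big(\tilde B(x,h)/\gamma_j\big)\,dx.$$
By (19), its conditional mean is $O(j^{-2})$. Changing one coefficient of level $j$ changes $Z_h$ by at most $CA_j\sigma^d/\gamma_j\le\ell^dj^C$, and there are at most $\ell^{-d}j^C$ such coefficients.

McDiarmid's (1989) inequality states that $\Pr\{Z>EZ+s\}\le\exp(-2s^2/\sum c_i^2)$ when $Z$ is a function of independent variables and changing the $i$th of them changes $Z$ by at most $c_i$. Here it gives, for a suitable $C_2$,
$$\Pr\{Z_h>C_2j^{-2}\}\le\exp(-2^{jd}j^{-C}).$$

The function $\tilde f$ is bounded and $L$ has bounded variation, so $|\tilde B(x,h)-\tilde B(x,h')|\le C|h/h'-1|$. A grid of $O(1/\gamma_j)$ bandwidths therefore approximates $\tilde B$ within $\gamma_j/2$ throughout the range (18). Take a union bound over this grid and apply the Borel–Cantelli lemma. Almost surely, for all small $h$,
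$$|\{x\in U:\ |\tilde B(x,h)|\le\gamma_j/2\}|\le C_2j^{-2}.$$
This proves (17).

Finally, $f$ is continuous and positive, so the variance of $\hat f_L(x)$ is at least $c/(nh^d)$ on $U$ for small $h$. This gives the bound on the MSE when $h_n\le n^{-1/(2\alpha+d)}$. For larger $h_n$ the bound follows from (17). ■

Taking $r=2$ and $\alpha=0$ in Theorems 6 and 8 gives the comparison of the Gaussian and Epanechnikov estimators stated in the abstract. We note that the sequence $h_n$ may be chosen with full knowledge of $f$.

## 5. Summary

The shape of a kernel can change the order of its bias at almost every point of a ball. Among spherically symmetric, rapidly decreasing kernels of order $r$, those that are almost everywhere optimal against regular competitors are exactly those whose Mellin transform decays exponentially. For the kernels $M_k$ of Mynbaev and Martins-Filho, the Gaussian seed is optimal in this sense and no compactly supported seed is.

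Our comparison concerns exponents, so it ignores factors of size $h^{-o(1)}$. We do not know whether the regularity of the competitor can be dropped from Theorem 4. Kernels without spherical symmetry and data-driven bandwidths are not treated.
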